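# Step-sizes for the Distributed Sub-gradient Method among Recurrent Random Walkers: an Exact Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nodes in a Delay Tolerant Network can minimize a sum of convex functions by averaging their estimates when they meet and taking a sub-gradient step of size $\gamma(n)$ at their own $n$-th meeting. The usual choice $\gamma(n)=1/n$ relies on positive meeting rates. We ask which step-sizes are correct when nodes roam an unbounded region, where such rates do not exist.

Let three or more nodes leave a common site of $\mathbb Z^d$ and perform independent copies of a non-deterministic random walk, with every pair meeting infinitely often. Consider convex Lipschitz objectives whose sum has a non-empty compact set of minimizers. We prove that the estimates almost surely approach this set, for all such objectives, if and only if $\gamma$ passes an explicit series test. The test depends neither on the walk nor on the number of nodes. Every non-summable $\gamma(n)=o(1/(n\log\log n))$ passes, whereas $c/(n\log\log n)$ and $c/n$ fail for every $c>0$.

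The test remains sufficient when the edges of a connected graph meet according to arbitrarily dependent renewal processes with comparable truncated means. As a case study, we treat power-law inter-meeting times with unequal exponents.

**Key-words:** delay tolerant networks, distributed optimization, sub-gradient, local counters, random walks

## 1 Introduction

In [1], Masiero and Neglia adapt the distributed sub-gradient method of Nedić and Ozdaglar [2] to Delay Tolerant Networks (DTNs). They observe that, when only the two nodes in a meeting update, nodes that meet often can bias the result. Their remedy is to let each node use the step-size $1/n$ at its own $n$-th meeting, a choice also studied for Poisson gossip in [3]. If a node attends a fixed fraction of the meetings, that fraction cancels out of its accumulated step-size.

This argument suits the stationary mobility assumed in [1]. Measured inter-meeting times, however, follow power laws with exponent below one over a wide range [4], before a cut-off appears [5]. In standard mobility models the cut-off is caused by the boundary of the region, and it disappears when the boundary is removed [6]. This leads to our question: *which step-sizes make the method correct when nodes keep meeting, but have no meeting rates?*

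Existing results do not cover this situation.

- Asynchronous stochastic approximation with local counters, from Borkar [7] to Yu, Wan and Sutton [8], admits both $1/n$ and $1/(n\log n)$. It requires every node to perform a fraction of the updates that stays bounded away from zero, as does the dual method of [9]. For our random walkers this fraction has lower limit zero.
- Aghajan and Touri [10] allow dependent random networks, but require conditional expected connectivity over windows of fixed length.
- Redder, Ramaswamy and Karl [11] allow unbounded delays, provided they are dominated by one variable with some finite moment. The step-size $1/n$ still works in their setting.
- Bianchi, Fort and Hachem [12] allow a vanishing communication rate, with weight matrices that are independent over time.

We give a necessary and sufficient condition for three or more identical independent walkers on $\mathbb Z^d$ that start together and meet infinitely often (Theorem 1). It needs no moment assumption on the walk and no regularity of the step-sizes. It rejects $1/n$, accepts $1/(n\log n)$, and places the threshold at $1/(n\log\log n)$. To our knowledge, no such characterization was known, even for simple random walks.

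Logarithmic fluctuations in the number of returns of one simple random walk are classical [13, 14], and joint limit laws for the meetings of several planar walkers are given in [15]. We need a different estimate, valid for every step law: a lower bound on the probability that one walker avoids all the others *while two of those meet many times*. This is Proposition 1, the main technical step.

Section 2 describes the method and gives two deterministic lemmas. Section 3 introduces the mobility models and states the test. Sections 4 and 5 prove its sufficiency and necessity, Section 6 treats unequal tails, and Section 7 concludes. Auxiliary proofs are in the appendices.

## 2 Overview of the Method

A set of $M\ge2$ nodes has to solve the following problem, where only node $i$ knows $f_i$.

**Problem 1** (Global optimization). *Given convex $L$-Lipschitz functions $f_1,\dots,f_M:\mathbb R^N\to\mathbb R$, minimize $f=\sum_i f_i$. The set $X^*$ of minimizers is assumed non-empty and compact.*

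Let $e(1),e(2),\dots$ be the successive pairs that meet, and let $n_i(k)$ count those among the first $k$ that contain $i$. Fix $a\in(0,1)$. At the $k$-th meeting the estimates are updated by

$$
\mathbf x^i(k)=\sum_{j=1}^M a_{ij}(k)\,\mathbf x^j(k-1)-\gamma_i(k)\,\mathbf d^i(k), \tag{1}
$$

where $\mathbf d^i(k)$ is a sub-gradient of $f_i$ at $\mathbf x^i(k-1)$. Each node of $e(k)$ gives weight $a$ to its partner and $1-a$ to itself. Every other node gives weight $1$ to itself.

The step-sizes come from a positive sequence $\gamma(1),\gamma(2),\dots$ in one of two ways.

**Rule A** (Asynchronous, local counters). Set $\gamma_i(k)=\gamma(n_i(k))$ if $i\in e(k)$, and $\gamma_i(k)=0$ otherwise.

**Rule S** (Synchronous, global counter). Set $\gamma_i(k)=\gamma(k)$ for all $i$.

Rule A is the one a DTN can implement. We include Rule S to see whether a global counter would help. Write

$$
\Gamma(n)=\sum_{s=1}^n\gamma(s),\qquad \tau_i(k)=\sum_{s=1}^k\gamma_i(s).
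$$

Thus $\tau_i(k)$ equals $\Gamma(n_i(k))$ under Rule A and $\Gamma(k)$ under Rule S. When $\Gamma(\infty)=\infty$, define

$$
\nu(u)=\min\{n\ge1:\Gamma(n)\ge u\}.
$$

**Definition 1** (Exactness). The method is *exact* along a meeting sequence if $\operatorname{dist}(\mathbf x^i(k),X^*)\to0$ for all $i$, for every instance of Problem 1, all initial estimates and all choices of sub-gradients.

The first lemma is a block version of the usual consensus-plus-descent argument of [2]. Its proof is in Appendix A.

**Lemma 1** (Balanced blocks). *Let the $f_i$ be convex and $L$-Lipschitz, let $w_i\in(0,1]$, and suppose that $f_w=\sum_iw_if_i$ has a non-empty compact set $X_w$ of minimizers. Assume that, for arbitrarily small $\varepsilon>0$, there are indices $k_0<k_1<\cdots$ such that for every $r$:*

1. *the pairs $e(k)$, $k_r<k\le k_{r+1}$, form a connected graph on the $M$ nodes;*
2. *$|\tau_i(k_{r+1})-\tau_i(k_r)-w_i\varepsilon|\le\varepsilon^2$ for all $i$.*

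*Then $\operatorname{dist}(\mathbf x^i(k),X_w)\to0$ for all $i$.*

For the opposite direction we use the following instance of Problem 1, with $h(x)=\sqrt{1+x^2}$:

$$
f_i(x)=h(x-1)\quad(i<M),\qquad f_M(x)=(M-1)\,h(x+1). \tag{2}
$$

Its unique minimizer is $0$. For integers $n\le n'$, let $I(n,n')$ be the event that *node $M$ attends no meeting from the $n$-th meeting of the network to the $n'$-th meeting of node 1, both included*.

**Lemma 2** (Isolation). *Suppose that $\Gamma(\infty)=\infty$ and that node 1 has infinitely many meetings. If, for some $\varepsilon>0$, the event $I(\nu(j\varepsilon),\nu((j+1)\varepsilon))$ occurs for infinitely many $j$, then under either rule the estimates for (2) do not all converge to $0$.*

*Proof.* Suppose they do. Eventually the derivatives used in (1) are then at most $-1/2$ for $i<M$, and at least $1/2$ for $i=M$.

Take a large $j$ for which the event occurs. Put $k=\nu(j\varepsilon)-1$, and let $l$ be the index of the $\nu((j+1)\varepsilon)$-th meeting of node 1. Under either rule,

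$$
\tau_1(l)-\tau_1(k)\ge\Gamma(\nu((j+1)\varepsilon))-\Gamma(\nu(j\varepsilon)-1)>\varepsilon .
$$

Under Rule A, node $M$ takes no step between $k$ and $l$, so $\sum_ix^i$ increases by at least $\varepsilon/2$. Under Rule S, node $M$ takes steps without averaging, so $x^M$ decreases by at least $\varepsilon/2$. Both contradict convergence. $\square$

The proof uses only the continuity of the derivatives and their signs at the minimizer. It therefore also applies to the toy example of [1], where $f_1=f_2=x(x-1)/2$ and $f_3=2x^2$.

## 3 Mobility without Meeting Rates: Motivation and Main Result

Suppose first that every pair has a limiting frequency in the sequence $e(k)$, and that the pairs with positive frequency form a connected graph. This holds almost surely for pairwise meetings under the stationary mobility of [1]. Rule A with $\gamma(n)=1/n$ then gives $\tau_i(k)=\log k+c_i+o(1)$. Lemma 1, with $k_r=\lceil\exp((r_0+r)\varepsilon)\rceil$ and $r_0$ large, confirms that the method is exact.

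In the following two models the frequencies need not exist. Simultaneous meetings are processed one at a time, in any order.

**Assumption 1** (Renewal meetings). *The pairs that meet are the edges of a connected graph on the $M$ nodes. Each edge $e$ has a first meeting at a finite random time. Its subsequent inter-meeting times are i.i.d. copies of a variable $\xi_e\in(0,\infty)$. For some constant $C_0$,*

$$
\mathbb E\min(\xi_e,t)\le C_0\,\mathbb E\min(\xi_{e'},t)\qquad\text{for all edges }e,e'\text{ and all }t\ge1. \tag{3}
$$

No independence between edges is required. Condition (3) holds whenever the edges share one inter-meeting law, however heavy its tail.

**Assumption 2** (Random-walk mobility). *The nodes start at the origin of $\mathbb Z^d$ and perform independent random walks with a common step law, which is not a point mass. Two nodes meet in each slot $u=0,1,2,\dots$ in which they occupy the same site. The difference of two walks is recurrent.*

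Examples include every non-deterministic step law with finite mean on $\mathbb Z$, or with finite variance on $\mathbb Z^2$. By the strong Markov property, Assumption 2 implies Assumption 1 for the complete graph.

The test on the step-sizes is

$$
\sum_{n}\gamma(n)=\infty\qquad\text{and}\qquad\sum_{j\ge1}\frac{\nu(j\varepsilon)}{\nu((j+1)\varepsilon)}<\infty\quad\text{for every }\varepsilon>0. \tag{T}
$$

**Theorem 1.** *Let $\gamma$ be any positive sequence, used with either Rule A or Rule S.*

*(a) Under Assumption 1, if (T) holds, then the method is almost surely exact.*

*(b) Under Assumption 2 with $M\ge3$, if (T) fails, then the method is almost surely not exact. If in addition $\sum_n\gamma(n)=\infty$, then almost surely it fails on instance (2) for all initial estimates.*

For three or more such walkers, (T) is therefore necessary and sufficient, and a global counter does not enlarge the class of correct step-sizes. The restriction $M\ge3$ is needed: with two nodes, Lemma 1 applies to every non-summable $\gamma(n)\to0$.

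The next lemma, proved in Appendix B, locates the threshold.

**Lemma 3** (Threshold). *If $\sum_n\gamma(n)=\infty$ and $\gamma(n)\,n\log\log n\to0$, then (T) holds. If $\liminf_n\gamma(n)\,n\log\log n>0$, then (T) fails.*

The intuition behind (T) is as follows. After about $n$ meetings, a pair of walkers has a chance of order $1/R$ of staying apart for as long as a typical pair needs to collect $Rn$ meetings. The $j$-th term of (T) is thus roughly the probability of a separation during which the accumulated step-size grows from $j\varepsilon$ to $(j+1)\varepsilon$. Isolating a node while others keep meeting may cost a higher power of this ratio. The power does not matter, because (T) is required for every $\varepsilon$.

## 4 Convergence under Renewal Meetings

We need two classical renewal bounds (see Erickson [16]).

**Lemma 4.** *Let $S_n$ be the sum of $n$ i.i.d. copies of $\xi\in(0,\infty)$. For $t>0$, put $\sigma(t)=\#\{n\ge0:S_n<t\}$ and $U(t)=t/\mathbb E\min(\xi,t)$. Then*

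$$
\mathbb E\sigma(t)\le2U(t),\qquad\mathbb P(\sigma(t)\le x)\le x/U(t)\quad(x\ge0).
$$

*Proof.* The variable $\sigma(t)$ is the first $n$ with $S_n\ge t$, and it does not change if the summands are truncated at $t$. The truncated sum at that index is at most $2t$, so Wald's identity gives the first bound. The second is Markov's inequality for the sum of $\lfloor x\rfloor$ truncated summands. $\square$

*Proof of Theorem 1(a).* Let $\sigma_e,U_e$ correspond to the inter-meeting times of edge $e$, and let $m_e(t)$ be its number of meetings strictly before time $t$. For all large $t$,

$$
\sigma_e(t/2)\le m_e(t)\le\sigma_e(t). \tag{4}
$$

Let $U$ be one of the functions $U_e$. It is continuous, non-decreasing and unbounded. By (3), for $t\ge1$ we have $U_e(t)\le C_0U(t)$ and $U_e(t/2)\ge U_e(t)/2\ge U(t)/(2C_0)$.

Fix an integer $q\ge1$, and put $\varepsilon=1/q$, $\delta=\varepsilon^2/2$ and $\nu_j=\nu(j\delta)$. For large $j$, let $t_j$ be the first time with $U(t_j)=\nu_j$. Lemma 4 gives

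$$
\mathbb P\big(\sigma_e(t_j/2)\le\nu_{j-1}\big)\le2C_0\frac{\nu_{j-1}}{\nu_j},\qquad
\mathbb P\Big(\sigma_e(t_j)\ge\frac{\nu_{j+1}}{M^2}\Big)\le2C_0M^2\frac{\nu_j}{\nu_{j+1}} .
$$

Both bounds are summable by (T). By the Borel–Cantelli lemma and (4), almost surely there is $j_0$ such that

$$
\nu_{j-1}<m_e(t_j)<\nu_{j+1}/M^2\qquad\text{for all edges }e\text{ and all }j\ge j_0. \tag{5}
$$

Let $K_j=\sum_em_e(t_j)$. By (5), $K_j$ and all the counters $n_i(K_j)$ lie in $[\nu_{j-1},\nu_{j+1})$. Under either rule, therefore,

$$
|\tau_i(K_j)-j\delta|\le\delta .
$$

Moreover $m_e(t_{j+2})>\nu_{j+1}>m_e(t_j)$, so every edge meets during $[t_j,t_{j+2})$.

The indices $k_r=K_{j_0+2qr}$ thus satisfy both conditions of Lemma 1 with $w_i=1$. Almost surely this holds for all $q$ at once, and the method is exact. $\square$

## 5 Necessity under Random-Walk Mobility

Throughout this section Assumption 2 holds and $M\ge3$. Positive constants $c,C$ depend only on $M$ and the step law.

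Let $\phi$ be the characteristic function of a step, and let $D$ be the difference of two independent walks. Put

$$
p_u=\mathbb P(D(u)=0)=\int|\phi|^{2u},\qquad G(t)=\sum_{0\le u<t}p_u ,
$$

where the integral is taken with respect to normalized Haar measure on the torus. Since $|\phi|<1$ almost everywhere, $p_u$ decreases to $0$. The function $G$ is increasing and subadditive, and it is unbounded by recurrence. Its increments are at most $1$, so for each real $x\ge1$ there is an integer $t$ with $x\le G(t)\le2x$.

Write $\Lambda_t(x)=\#\{0\le u<t:D(u)=x\}$ and $\Lambda_t=\Lambda_t(0)$. The following estimates concern a single pair, and are proved in Appendix C.

**Lemma 5** (One pair). *Let $k,r,s,t$ be positive integers.*

*(a) $\mathbb E\Lambda_t^k\le k!\,G(t)^k$, and $\mathbb P(\Lambda_t\le x)\le2x/G(t)$ for $x\ge0$.*

*(b) If $Y$ is independent of $D$ and distributed as $D(r)$, then $\mathbb E(\Lambda_t(Y)-\Lambda_t)^2\le4G(t)G(r)$.*

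*(c) There is $c_0\in(0,1]$, depending only on the step law, such that for $s\le t$,*

$$
\mathbb P\big(D(u)\ne0\text{ for all }s\le u<t\big)\ge c_0\,G(s)/G(t).
$$

Part (c) alone is not enough. Conditioning node $M$ to avoid everyone might scatter all the walkers, in which case no steps are taken and no harm is done. The next lemma lets us rule this out. It finds a set of paths of high probability on which *every* distribution produces many meetings.

**Lemma 6** (Sociable paths). *For all integers $t,\lambda\ge1$ there is a measurable set $\mathcal S$ of paths such that:*

1. *a walk lies outside $\mathcal S$ with probability at most $4/\lambda$;*
2. *two independent samples from any probability distribution on $\mathcal S$ meet at least $G(t)/(4\lambda)$ times on average during $[0,t)$.*

*Proof.* Take independent walks $W_1,W_1',\dots,W_\lambda,W_\lambda'$ and set

$$
V=\sum_{l=1}^\lambda(W_l-W_l'),\qquad H=\#\{0\le u<t:V(u)=0\}.
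$$

The process $V$ has the law of $u\mapsto D(\lambda u)$. Since $p_u$ decreases,

$$
\bar H:=\mathbb EH=\sum_{u<t}p_{\lambda u}\ge G(\lambda t)/\lambda\ge G(t)/\lambda .
$$

Lemma 5(a), applied to the difference walk $V$, gives $\operatorname{Var}H\le\bar H^2$.

By symmetry, $\mathbb E[H\mid W_l]=g(W_l)$ with the same function $g$ for every $l$. We use Hoeffding's projection argument [17]. The variables $g(W_l)-\bar H$ are projections of $H-\bar H$ onto mutually orthogonal subspaces, so

$$
\lambda\operatorname{Var}g(W_1)\le\bar H^2 .
$$

By Chebyshev's inequality, $\mathcal S=\{\omega:g(\omega)\ge\bar H/2\}$ has the first property.

Explicitly, $g(\omega)=\sum_{u<t}\chi_u(\omega(u))$, where $\chi_u$ is the law of $W_1(u)-V(u)$. This is a signed sum of $2\lambda-1$ independent walks, so Parseval's identity gives

$$
\sum_x\chi_u(x)^2=p_{(2\lambda-1)u}\le p_{\lambda u}.
$$

Consider any distribution on $\mathcal S$, with marginal $\mu_u$ at time $u$. By the Cauchy–Schwarz inequality,

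$$
\frac{\bar H^2}{4}\le\Big(\sum_{u<t}\sum_x\mu_u(x)\chi_u(x)\Big)^2\le\bar H\sum_{u<t}\sum_x\mu_u(x)^2 .
$$

The last double sum is the expected number of meetings of two independent samples. It is therefore at least $\bar H/4\ge G(t)/(4\lambda)$. $\square$

From now on $W_i$ is the walk of node $i$, and $m_{ij}(t)$ counts the meetings of $i$ and $j$ during $[0,t)$.

**Proposition 1** (One node away, two nodes busy). *Let $1\le s\le t$ and $\rho=c_0G(s)/G(2t)$. With probability at least $c\rho^{2M-1}$, node $M$ meets nobody during $[s,2t)$ and*

$$
m_{12}(t)\ge\sqrt\rho\,G(t)/72 .
$$

*Proof.* Apply Lemma 6 with $\lambda=\lceil8/\sqrt\rho\,\rceil\le9/\sqrt\rho$.

By Lemma 5(c), two walks avoid each other during $[s,2t)$ with probability at least $\rho$. They both lie outside $\mathcal S$ with probability at most $(4/\lambda)^2\le\rho/4$. By symmetry between the two walks, each event

$$
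E_i=\{W_i\in\mathcal S,\ \text{and }W_i\text{ avoids }W_M\text{ during }[s,2t)\},\qquad i<M,
$$

has probability at least $\rho/4$. Given $W_M$, these events are independent and equally likely. By Jensen's inequality, $E=\bigcap_{i<M}E_i$ has probability at least $(\rho/4)^{M-1}$.

Conditionally on $W_M$ and $E$, the paths $W_1,W_2$ are independent samples from one distribution on $\mathcal S$. Hence

$$
\mathbb E[m_{12}(t)\mathbf 1_E]\ge\mathbb P(E)\,G(t)/(4\lambda).
$$

Let $E'=E\cap\{m_{12}(t)\ge G(t)/(8\lambda)\}$. The Cauchy–Schwarz inequality and Lemma 5(a) give

$$
\mathbb P(E)\frac{G(t)}{8\lambda}\le\mathbb E[m_{12}(t)\mathbf 1_{E'}]\le G(t)\sqrt{2\,\mathbb P(E')} .
$$

Thus $\mathbb P(E')\ge\mathbb P(E)^2/(128\lambda^2)\ge c\rho^{2M-1}$, and $E'$ implies both conclusions. $\square$

To obtain infinitely many isolations, we approximate them by events that depend only on a window of time. Set $\kappa=12M$.

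**Proposition 2** (Localization in time). *There is $R_0>1$ with the following property. For every real $R\ge R_0$ and integer $n\ge R^{4\kappa}$, there are times $r<r'$ and events $B,Z$ such that:*

1. *$nR^{-4\kappa}\le G(r)<G(r')\le nR^6$;*
2. *$B$ depends only on the steps of the walks between times $r$ and $r'$;*
3. *$\mathbb P(B)\ge R^{-\kappa}$ and $\mathbb P(Z)\le R^{-\kappa-1}$;*
4. *$B\setminus Z\subset I(n,n')$ for every integer $n'\in[n,Rn]$.*

*Proof.* Choose $r,s,t$ so that $G(r)$, $G(s)$, $G(t)$ lie between one and two times $nR^{-4\kappa}$, $n/R$, $nR^5$, respectively. Put $r'=r+2t$. For large $R$ we have $r<s<t$ and $G(r')\le3G(t)\le nR^6$.

Let $\tilde m_{ij}$ be the meeting counts of the restarted walks $u\mapsto W_i(r+u)-W_i(r)$. Define

$$
B=\{\tilde m_{iM}(2t)=\tilde m_{iM}(s)\text{ for all }i<M,\ \text{ and }\ \tilde m_{12}(t)\ge2Rn\}.
$$

In Proposition 1 we have $\rho\ge c_0R^{-6}/4$, so $\sqrt\rho\,G(t)/72\ge cR^2n\ge2Rn$ for large $R$. Therefore $\mathbb P(B)\ge cR^{6-12M}\ge R^{-\kappa}$.

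Put $\eta=nR^{-\kappa}$, and let $Z$ be the union of the following three events.

*Event $Z_1$: some pair has $m_{ij}(r+s)\ge n/M^2$.* Since $G(r+s)\le4n/R$, Lemma 5(a) with $k=\kappa+2$ gives $\mathbb P(Z_1)\le CR^{-\kappa-2}$.

*Event $Z_2$: for some pair and some $u\in\{s,t,2t\}$,*

$$
|m_{ij}(r+u)-m_{ij}(r)-\tilde m_{ij}(u)|>\eta .
$$

The two counts being compared are the numbers of visits of the restarted difference walk to $W_j(r)-W_i(r)$ and to $0$. Lemma 5(b) therefore gives

$$
\mathbb P(Z_2)\le CG(2t)G(r)/\eta^2\le CR^{5-2\kappa}.
$$

*Event $Z_3$: some node meets node $M$ during $[r+s,r+t)$, but meets it at most $2\eta$ times during $[r+s,r+2t)$.* The strong Markov property at the first such meeting of each pair, together with Lemma 5(a), gives

$$
\mathbb P(Z_3)\le M\,\mathbb P(\Lambda_t\le2\eta)\le CR^{-\kappa-5}.
$$

Hence $\mathbb P(Z)\le R^{-\kappa-1}$ for large $R$.

Now suppose that $B\setminus Z$ occurs. As $Z_2$ fails, each node meets node $M$ at most $2\eta$ times during $[r+s,r+2t)$. As $Z_3$ fails, node $M$ then meets nobody during $[r+s,r+t)$. As $Z_1$ fails, the network has fewer than $n$ meetings before slot $r+s$. Finally, $m_{12}(r+t)\ge2Rn-\eta\ge Rn$, so node 1 has its $n'$-th meeting before slot $r+t$. Thus $I(n,n')$ occurs. $\square$

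*Proof of Theorem 1(b).* If $\Gamma(\infty)<\infty$, the average of the estimates moves by at most $L\Gamma(\infty)$. The method then fails on (2) from distant initial estimates.

Assume therefore that $\Gamma(\infty)=\infty$ and that the series in (T) diverges for some $\varepsilon_0$. Put $\varepsilon=\varepsilon_0/\kappa$ and $\nu_j=\nu(j\varepsilon)$. Each term of the divergent series is a product of $\kappa$ consecutive ratios $\nu_j/\nu_{j+1}$, and so is at most the sum of their $\kappa$-th powers. Hence

$$
\sum_j(\nu_j/\nu_{j+1})^\kappa=\infty. \tag{6}
$$

*Step 1: disjoint windows.* Fix $R_*\ge R_0$ and let $R_j=\max(R_*,\nu_{j+1}/\nu_j)$. We construct an index set $J$ such that

- $\nu_j\ge R_j^{4\kappa}$ for $j\in J$;
- the intervals $[\nu_jR_j^{-4\kappa},\nu_jR_j^{4\kappa}]$, $j\in J$, are disjoint;
- $\sum_{j\in J}R_j^{-\kappa}=\infty$.

If $R_j$ has a bounded subsequence, a sparse enough part of that subsequence works, because $\nu_j\to\infty$.

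Otherwise $R_j\to\infty$. After discarding finitely many indices, $R_j=\nu_{j+1}/\nu_j\ge3$, so $\nu_j$ grows at least geometrically. The indices with $\nu_j<R_j^{4\kappa}$ contribute at most $\sum_j\nu_j^{-1/4}<\infty$ to (6), and we discard them too. Scan the remaining indices in order of non-decreasing $R_j$, and put an index in $J$ when its interval misses all those already chosen.

Every scanned index $j$ can be charged to some $i\in J$ with $R_i\le R_j$ and

$$
|\log\nu_j-\log\nu_i|\le8\kappa\log R_j .
$$

Fix $i$ and an integer $v\ge1$, and consider the indices charged to $i$ with $v\le\log R_j<v+1$. Their points $\log\nu_j$ are at least $v$ apart and lie within $16\kappa v$ of $\log\nu_i$. There are thus at most $32\kappa+1$ of them. Summing over $v\ge\lfloor\log R_i\rfloor$, we find that the indices charged to $i$ contribute at most $CR_i^{-\kappa}$ to (6). The sum over $J$ therefore diverges.

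*Step 2: infinitely many isolations.* For $j\in J$, take $B_j,Z_j$ from Proposition 2 with $n=\nu_j$ and $R=R_j$. Since $G$ is increasing, the time windows are disjoint and the events $B_j$ are independent. Also $\mathbb P(Z_j)\le\mathbb P(B_j)/R_*$.

Take a finite subset of $J$, and let $\Sigma$ be the sum of $\mathbb P(B_j)$ over it. By Chebyshev's inequality, fewer than $2\Sigma/3$ of these $B_j$ occur with probability at most $9/\Sigma$. By Markov's inequality, more than $\Sigma/3$ of the corresponding $Z_j$ occur with probability at most $3/R_*$. Consequently

$$
\mathbb P\big(\#\{j:I(\nu_j,\nu_{j+1})\text{ occurs}\}\ge\Sigma/3\big)\ge1-\frac9\Sigma-\frac3{R_*} .
$$

The count on the left does not depend on $R_*$. Letting $\Sigma\to\infty$ and then $R_*\to\infty$ shows that it is almost surely infinite. Lemma 2 completes the proof. $\square$

For $\gamma(n)=1/n$ the proof applies with any $\varepsilon$, and $\nu_j/\nu_{j+1}\to\exp(-\varepsilon)$. It follows that $\liminf_kn_M(k)/k=0$ almost surely. Thus Theorem 1(a) gives convergence in a regime where the update-frequency hypothesis of [7, 8, 9] is false.

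## 6 Unequal Power Laws: a Case Study

Condition (3) excludes networks in which some pairs have much heavier tails than others. In such networks, step-sizes that pass (T) can lead to different limits.

Consider Assumption 1 without (3). Suppose that each edge satisfies one of the following:

- $\mathbb P(\xi_e>t)$ lies between two positive multiples of $t^{-\alpha_e}$ for $t\ge1$, where $0<\alpha_e<1$;
- $\mathbb E\xi_e<\infty$, in which case we set $\alpha_e=1$.

Let $\alpha_i=\max_{e\ni i}\alpha_e$.

**Proposition 3** (Tail exponents become weights). *In this model, use Rule A with*

$$
\gamma(n)=\frac1{n\log^b(n+1)},\qquad0<b\le1 .
$$

*Almost surely, for all convex Lipschitz $f_i$, the estimates approach the set of minimizers of $\sum_i\alpha_i^{1-b}f_i$ whenever this set is non-empty and compact. In particular, for $b=1$ the method is almost surely exact.*

*Proof.* In both cases $U_e(t)$ is of order $t^{\alpha_e}$. Lemma 4 and the Borel–Cantelli lemma show that, almost surely,

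$$
v^{-2}U_e(2^v)\le\sigma_e(2^v)\le v^2U_e(2^v)
$$

for all large integers $v$. By monotonicity and (4),

$$
\log m_e(t)=\alpha_e\log t+O(\log\log t).
$$

The counter of node $i$ at time $t$ satisfies the same estimate with $\alpha_i$.

Let $F(v)=\int_1^vx^{-b}\,dx$. Then $\Gamma(n)=F(\log n)+\text{const}+o(1)$, and for fixed $\alpha>0$,

$$
F(\alpha v+O(\log v))=\alpha^{1-b}F(v)+\text{const}+o(1).
$$

Given $\varepsilon>0$, define $t_r$ by $F(\log t_r)=r\varepsilon$. During $[t_r,t_{r+1})$, the accumulated step-size of node $i$ grows by $\alpha_i^{1-b}\varepsilon+o(1)$. Likewise $\Gamma(m_e(t))$ grows by $\alpha_e^{1-b}\varepsilon+o(1)$, so for large $r$ every edge meets in this interval. Lemma 1 now applies with $w_i=\alpha_i^{1-b}$. $\square$

Masiero and Neglia observed that constant step-sizes weight the nodes by their meeting rates. Proposition 3 shows the same effect on a logarithmic scale, with tail exponents in place of rates.

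## 7 Conclusion

For three or more walkers satisfying Assumption 2, the step-sizes that make method (1) exact are precisely those that pass (T). The class is the same for every such walk, and the same for local and global counters. The choice $1/n$ is outside this class. The choice $1/(n\log(n+1))$ is inside it, and under Rule A it also handles unequal power laws.

Correctness has a price, since (T) forces $\Gamma(n)=o(\log n)$. Our results concern the distance to the set of minimizers. They give no rate, and do not assert convergence to a single point when the minimizer is not unique. We also leave open the necessity of (T) for walkers with different step laws.

## A Proof of Lemma 1

*Step 1: contraction.* We use the sorting argument of [18]. Let $z\in\mathbb R^M$ have zero sum and unit norm. Averaging the pair $\{i,j\}$ reduces $\|z\|^2$ by $2a(1-a)(z_i-z_j)^2$.

The entries of $z$ have range at least $M^{-1/2}$, so there is a gap of at least $M^{-3/2}$ between two consecutive sorted entries. Meetings on one side of the gap cannot narrow it, and a connected block contains a meeting across it. The averaging operations of one block therefore contract zero-sum vectors by a factor of at most

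$$
\beta=\big(1-2a(1-a)M^{-3}\big)^{1/2}<1,
$$

whatever the length of the block.

*Step 2: agreement.* Let $\mathbf y(k)$ be the average of the estimates, and put $\mathbf y_r=\mathbf y(k_r)$ and $\Delta(k)^2=\sum_i\|\mathbf x^i(k)-\mathbf y(k)\|^2$. For $\varepsilon\le1$, each node accumulates a step-size of at most $2\varepsilon$ per block. Averaging is non-expansive and preserves $\mathbf y$. Unrolling (1) gives, for $k_r\le k\le k_{r+1}$,

$$
\Delta(k_{r+1})\le\beta\Delta(k_r)+2ML\varepsilon,\qquad\Delta(k)\le\Delta(k_r)+2ML\varepsilon,\qquad\|\mathbf y(k)-\mathbf y_r\|\le2L\varepsilon .
$$

For large $r$, it follows that $\|\mathbf x^i(k)-\mathbf y_r\|\le C\varepsilon$ throughout the block. In this appendix $C$ depends only on $M,a,L$.

*Step 3: descent.* Let $\mathbf z$ be the point of $X_w$ nearest to $\mathbf y_r$, and let $\theta_r=\|\mathbf y_r-\mathbf z\|$. The sub-gradient inequality and Step 2 give, within the block,

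$$
\langle\mathbf d^i(k),\mathbf y_r-\mathbf z\rangle\ge f_i(\mathbf y_r)-f_i(\mathbf z)-C\varepsilon .
$$

Expanding $\|\mathbf y_{r+1}-\mathbf z\|^2$ and using the second hypothesis of the lemma, we obtain

$$
\theta_{r+1}^2\le\theta_r^2-\frac{2\varepsilon}M\big(f_w(\mathbf y_r)-\min f_w\big)+C\varepsilon^2(1+\theta_r).
$$

Fix $\delta>0$. By compactness of $X_w$ and convexity, there is $c_\delta>0$ such that $f_w(\mathbf y)-\min f_w\ge c_\delta\operatorname{dist}(\mathbf y,X_w)$ whenever this distance is at least $\delta$. For small enough $\varepsilon$ and large $r$, therefore,

$$
\theta_r\ge\delta\quad\Longrightarrow\quad\theta_{r+1}^2\le\theta_r^2-\varepsilon c_\delta\delta/M .
$$

We always have $\theta_{r+1}\le\theta_r+2L\varepsilon$. So $\theta_r$ eventually falls below $\delta$, and afterwards stays below $\delta+2L\varepsilon$. Hence $\limsup_k\operatorname{dist}(\mathbf x^i(k),X_w)\le\delta+C\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. $\square$

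## B Proof of Lemma 3

Write $\nu_j=\nu(j\varepsilon)$.

In the first case, fix any $\varepsilon>0$. For large $n$ we have $\gamma(n)\le\varepsilon/(3n\log\log n)$. Thus $\Gamma(n)=o(\log n)$, and $\log\nu_j\ge j$ for large $j$. It follows that

$$
\varepsilon<\sum_{n=\nu_j}^{\nu_{j+1}}\gamma(n)\le\frac{\varepsilon}{3\log j}\Big(1+\log\frac{\nu_{j+1}}{\nu_j}\Big).
$$

Hence $\nu_j/\nu_{j+1}=O(j^{-3})$, and (T) holds.

In the second case, choose $\varepsilon>0$ such that $\gamma(n)\ge3\varepsilon/(n\log\log n)$ for large $n$. Then $\Gamma(n-1)\ge\sqrt{\log n}$ for large $n$, so $\log\nu_{j+1}\le j^3$ for large $j$. It follows that

$$
\varepsilon>\sum_{\nu_j<n<\nu_{j+1}}\gamma(n)\ge\frac\varepsilon{\log j}\log\frac{\nu_{j+1}}{\nu_j+1} .
$$

Hence $\nu_j/\nu_{j+1}\ge1/(2j)$, and (T) fails. $\square$

## C Proof of Lemma 5

Let $\xi$ be the first return time of $D$ to $0$, and let $p_u(x)=\mathbb P(D(u)=x)$. Fourier inversion gives $p_u(x)=p_u(-x)\le p_u$.

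*(a)* Expand $\Lambda_t^k$, order the $k$ times, and apply the Markov property. This gives the moment bound. In the notation of Lemma 4 we have $\Lambda_t=\sigma(t)$, so

$$
G(t)\le2U(t). \tag{7}
$$

The second bound follows from (7) and Lemma 4.

*(b)* Fix $x\ne0$. Put $\zeta=\mathbf 1_{\{0\}}-\mathbf 1_{\{x\}}$ and $A_t(x)=\sum_{u<t}(p_u-p_u(x))$, which is non-negative and non-decreasing in $t$. We have

$$
(\Lambda_t-\Lambda_t(x))^2\le2\sum_{u<t}\zeta(D(u))\sum_{u\le v<t}\zeta(D(v)).
$$

The inner sum has conditional mean $A_{t-u}(x)$ when $D(u)=0$, and $-A_{t-u}(x)$ when $D(u)=x$. Hence

$$
\mathbb E(\Lambda_t-\Lambda_t(x))^2\le2A_t(x)\sum_{u<t}(p_u+p_u(x))\le4G(t)A_t(x).
$$

This bound is trivial for $x=0$. Finally, $\mathbb EA_t(Y)=\sum_{u<t}(p_u-p_{u+r})\le G(r)$.

*(c)* We first show that there is an absolute integer $\ell$ such that

$$
p_{\ell t}\le p_t/4\qquad\text{whenever }p_t<1/2. \tag{8}
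$$

This is a concentration inequality of the type proved by Kesten [19], and we derive it by the sumset method of Halász [20]. We use Kneser's theorem [21]: non-empty compact subsets $Q,Q'$ of a torus satisfy $|Q+Q'|\ge\min(1,|Q|+|Q'|)$, where $|\cdot|$ is normalized Haar measure.

Let $\psi=|\phi|^{2t}$ and $Q=\{\psi\ge1-2^{-9}\}$. Since

$$
1-\psi(\theta)=\tfrac12\,\mathbb E\,|1-\exp(\mathrm i\,\theta\cdot D(t))|^2,
$$

the function $\sqrt{1-\psi}$ is subadditive. The 16-fold sumset of $Q$ is therefore contained in $\{\psi\ge1/2\}$, a set of measure at most $2p_t<1$. Kneser's theorem gives $|Q|\le p_t/8$. Thus

$$
p_{\ell t}=\int\psi^\ell\le p_t/8+(1-2^{-9})^{\ell-1}p_t,
$$

which proves (8) for $\ell$ large enough.

Now let $q_v=\mathbb P(\xi>v)$ and $T=(\ell+1)t$, with $p_t<1/2$. Decomposing at the last visit to $0$ up to time $T$ gives

$$
1=\sum_{u=0}^Tp_u\,q_{T-u}\le(\ell+1)G(t)\,q_t+p_{\ell t}\sum_{v<t}q_v .
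$$

By (7), $\sum_{v<t}q_v=t/U(t)\le2t/G(t)\le2/p_t$. By (8), the last term above is then at most $1/2$, so

$$
q_t\ge\frac1{2(\ell+1)G(t)} .
$$

This holds for all large $t$. As $q_t$ is non-increasing, there is $c_0\in(0,1]$ with $q_t\ge c_0/G(t)$ for all $t\ge1$. A decomposition at the last visit before time $s$ now gives

$$
\mathbb P\big(D(u)\ne0\text{ for all }s\le u<t\big)=\sum_{u<s}p_u\,q_{t-1-u}\ge G(s)\,q_t\ge c_0\frac{G(s)}{G(t)} .\qquad\square
$$

## References

[1] R. Masiero and G. Neglia, "Distributed Sub-gradient Method for Delay Tolerant Networks," INRIA Research Report 7345, July 2010, inria-00506485v1.

[2] A. Nedić and A. Ozdaglar, "Distributed Subgradient Methods for Multi-Agent Optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[3] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Asynchronous Gossip Algorithms for Stochastic Optimization," in *IEEE Conference on Decision and Control*, 2009.

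[4] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass, and J. Scott, "Impact of Human Mobility on Opportunistic Forwarding Algorithms," *IEEE Transactions on Mobile Computing*, vol. 6, 2007.

[5] T. Karagiannis, J.-Y. Le Boudec, and M. Vojnović, "Power Law and Exponential Decay of Inter Contact Times between Mobile Devices," in *ACM MobiCom*, 2007.

[6] H. Cai and D. Y. Eun, "Crossing Over the Bounded Domain: From Exponential to Power-Law Inter-Meeting Time in MANET," in *ACM MobiCom*, 2007.

[7] V. S. Borkar, "Asynchronous Stochastic Approximations," *SIAM Journal on Control and Optimization*, vol. 36, 1998; erratum, vol. 38, 2000.

[8] H. Yu, Y. Wan, and R. S. Sutton, "Asynchronous Stochastic Approximation with Applications to Average-Reward Reinforcement Learning," arXiv:2409.03915.

[9] Y. Lin, I. Shames, and D. Nešić, "Asynchronous Distributed Optimization via Dual Decomposition and Block Coordinate Subgradient Methods," arXiv:2102.07953.

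[10] A. Aghajan and B. Touri, "Distributed Optimization Over Dependent Random Networks," arXiv:2010.01956.

[11] A. Redder, A. Ramaswamy, and H. Karl, "Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays," arXiv:2305.07091.

[12] P. Bianchi, G. Fort, and W. Hachem, "Performance of a Distributed Stochastic Approximation Algorithm," arXiv:1203.1505.

[13] K. L. Chung and G. A. Hunt, "On the Zeros of $\sum_1^n\pm1$," *Annals of Mathematics*, vol. 50, 1949.

[14] P. Erdős and S. J. Taylor, "Some Problems Concerning the Structure of Random Walk Paths," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 11, 1960.

[15] D. Lygkonis and N. Zygouras, "A Multivariate Extension of the Erdős–Taylor Theorem," arXiv:2202.08145.

[16] K. B. Erickson, "The Strong Law of Large Numbers When the Mean Is Undefined," *Transactions of the American Mathematical Society*, vol. 185, 1973.

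[17] W. Hoeffding, "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, vol. 19, 1948.

[18] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On Distributed Averaging Algorithms and Quantization Effects," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[19] H. Kesten, "A Sharper Form of the Doeblin–Lévy–Kolmogorov–Rogozin Inequality for Concentration Functions," *Mathematica Scandinavica*, vol. 25, 1969.

[20] G. Halász, "Estimates for the Concentration Function of Combinatorial Number Theory and Probability," *Periodica Mathematica Hungarica*, vol. 8, 1977.

[21] M. Kneser, "Summenmengen in lokalkompakten abelschen Gruppen," *Mathematische Zeitschrift*, vol. 66, 1956.
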